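# The Price of Double Robustness in Kernel Learning With Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly-robust learning method must perform well when either the working model for the missing mechanism or the working model for the response is accurate. We determine the best learning rate under this hypothesis, up to logarithmic factors, as a function of the sample size, the positivity constant and the accuracies of the two models. The rate can be polynomially slower than the rates available under each model separately. In an explicit example, each model alone permits polynomial convergence, but no method is uniformly consistent over their union. We locate the exact threshold on the positivity constant at which this price appears. The matching estimator, which uses the covariate distribution, tests the working missing mechanism through pairs of nearby complete cases.

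## 1 Introduction

We study regression when covariates are recorded for every unit and responses for only some. In the Los Angeles homeless survey analyzed by Liu and Goldberg (2018), for instance, covariates are available for all census tracts, while counts are available only for the visited tracts. Two working models are commonly used for such data: a propensity score $\hat\pi$ and a regression function $\hat\mu$.

Liu and Goldberg combine the two in a doubly-robust kernel machine. They show that it converges when either model is root-$n$ consistent. For fixed positivity their rate is $n^{-\gamma/\{(2p+2)(\gamma+1)\}}$, where $p$ is the entropy exponent of the kernel and $\gamma$ is the approximation exponent.

We ask how far a guarantee of this form can be improved. One might hope to match the slower of the two rates that are attainable when one is told which model is accurate. This turns out to be impossible.

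For example, take the Laplace kernel on $[0,1]$, let $\gamma=1/8$, and let every response be observed with probability at least $n^{-2/5}$. Then:

- If $\hat\pi$ is known to be exact, excess risk $O(n^{-3/25})$ is attainable.
- If $\hat\mu$ is known to have excess risk at most $n^{-2/5}$, one simply reports $\hat\mu$.
- If it is only known that one of these statements holds, the minimax excess risk **does not tend to zero**.

Theorem 4.2 gives the minimax rate for all accuracies of the two models. It is the sum of the two single-model rates and an explicit extra term, which we call the price of double robustness.

The lower bound hides the errors of $\hat\mu$ in small cells in which responses are observed unusually often. Such cells can be exposed only by pairs of observations that fall close together, so the matching estimator is based on a statistic of pairs. Its analysis uses an exponential inequality (Lemma 3.2) that holds for every distribution, and hence under an arbitrarily wrong $\hat\pi$.

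Upper bounds for doubly-robust learning in terms of nuisance errors were given by Foster and Syrgkanis (2023) and Kennedy (2023). Yang, Thomas and Li (2026) describe how poor overlap amplifies outcome-model error in the usual doubly-robust estimator. Our lower bound applies to all estimators. Following Balakrishnan, Kennedy and Wasserman (2023), we treat the working models as fixed functions of given accuracy. Their lower bounds, and those of Jin and Syrgkanis (2024) and Bonvini et al. (2024), concern functionals and prescribe an accuracy for each nuisance function. We estimate a whole function over a union of two models and track the positivity constant.

In the kernel literature, the complete-data exponent $\gamma/(\gamma+p)$ appears in Steinwart, Hush and Scovel (2009). Weighting under covariate shift is studied by Ma, Pathak and Wainwright (2023), Gogolashvili et al. (2023) and Liu and Guo (2025). Amortila, Cao and Krishnamurthy (2024) study the amplification of misspecification by a density ratio. Our single-model rates serve as benchmarks, and the contribution is the extra term for the union.

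Several tools are borrowed. Hiding selection bias at a fine scale goes back to Robins and Ritov (1997). We use moment matching as in Wu and Yang (2016) and Zeng et al. (2024). The pair statistic is related to those of Paninski (2008) and Gretton et al. (2012), and the effect of an approximate null hypothesis parallels Canonne et al. (2022).

Section 2 sets out the model. Section 3 constructs the estimators, and Section 4 states the rates. Section 5 works out the example above, and Section 6 discusses limitations. The main proofs are in the Appendix.

## 2 Preliminaries

We observe $n$ independent copies of $(X,M,MY)$. Here $X$ lies in a compact set $\mathcal X$, $|Y|\le1$, and $M=1$ indicates that $Y$ is observed. Put $\pi(x)=P(M=1\mid X=x)$ and $f^*(x)=E(Y\mid X=x)$. For functions, $\|\cdot\|$ is the norm of $L^2(P_X)$. The excess quadratic risk of $f$ is $\|f-f^*\|^2$.

**Assumption 2.1.** $M$ and $Y$ are independent given $X$, and $\pi\ge c$, where $1/n\le c\le1/4$.

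Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $k$ with $\|k\|_\infty\le1$, and let $B_{\mathcal H}$ be its unit ball.

**Condition 2.1.** For some $a>0$ and $p\in(0,1)$, we have $\log\mathcal N(B_{\mathcal H},\|\cdot\|_\infty,\varepsilon)\le a\varepsilon^{-2p}$ for all $\varepsilon>0$.

Fix $b>0$ and $\gamma\in(0,1]$. Let $\mathcal F$ consist of the functions $f:\mathcal X\to[-1,1]$ such that
$$A(f,\lambda)\equiv\inf_{g\in\mathcal H}\{\lambda\|g\|_{\mathcal H}^2+\|g-f\|^2\}\le b\lambda^\gamma\quad\text{for all }\lambda>0 .$$

**Assumption 2.2.** $f^*\in\mathcal F$.

For a universal kernel these correspond to Assumption 2.1, Condition 4.1 and Assumption 4.2 of Liu and Goldberg (2018). We allow $c$ to depend on $n$.

A *specification* is a triple $(P_X,\hat\pi,\hat\mu)$ with $c\le\hat\pi\le1$ and $|\hat\mu|\le1$. The two functions are fixed, as when they are fitted on separate data. Let $\mathcal P$ be the set of laws with marginal $P_X$ that satisfy both assumptions. Define
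$$Err_1=\|\sqrt{\hat\pi}-\sqrt\pi\|^2,\qquad Err_2=\|\hat\mu-f^*\|^2,\qquad \mathcal P_i=\{P\in\mathcal P:Err_i\le\delta_i\}.$$
Root-$n$ accuracy in these norms corresponds to $\delta_i\asymp1/n$. The doubly-robust minimax risk is
$$\mathcal R_{DR}=\sup_{(P_X,\hat\pi,\hat\mu)}\ \inf_{\hat f}\ \sup_{P\in\mathcal P_1\cup\mathcal P_2}E\|\hat f-f^*\|^2 .$$
The risks $\mathcal R_1$ and $\mathcal R_2$ are defined with $\mathcal P_1$ and $\mathcal P_2$ in place of the union. Estimators may be randomized and may use the specification and all the parameters.

Throughout,
$$u=\gamma/p,\qquad m=cn,\qquad \ell=\log n,\qquad \rho_0=m^{-u/(1+u)}.$$
Constants $C$ depend only on $a,b,p,\gamma$. We write $x\lesssim y$ for $x\le Cy$, and $x\approx y$ if the two sides agree within a factor $C\ell^C$.

## 3 Estimators with missing responses

Cover the ball of radius $(b\lambda^{\gamma-1})^{1/2}$ in $\mathcal H$ at uniform scale $(b\lambda^\gamma)^{1/2}$, and clip the centers to $[-1,1]$. With $\lambda^\gamma=r$, this gives a finite set $\mathcal N_r$ such that
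$$\log|\mathcal N_r|\le ar^{-1/u},\qquad \min_{g\in\mathcal N_r}\|g-f\|^2\le4br\quad(f\in\mathcal F).\tag{3.1}$$
Note that $r^{-1/u}\le mr$ and $mr\ge1$ whenever $r\ge\rho_0$.

### 3.1 A thinned complete-case estimator

Retain each complete case independently with probability $c/\hat\pi(X_i)$. Let $\tilde M_i$ indicate that case $i$ is complete and retained. Define $\hat f_W$ as the least-squares fit in $\mathcal N_{\rho_0}$ to the retained cases. This is a randomized form of inverse probability weighting, and it does not use $P_X$.

### 3.2 Features at several scales

Fix a target accuracy $r\in[\rho_0,1]$. Let $k_x=k(x,\cdot)$, $T=\int k_x\otimes k_x\,dP_X$ and $L=\lceil\log_2(1/c)\rceil$. For $0\le j\le L$ put
$$\varepsilon_j=2^{-j}r,\qquad \varphi_j(x)=\varepsilon_j^{1/2}\big(T+\varepsilon_j^{1/\gamma}\big)^{-1/2}k_x,\qquad D_j=C_0\,\ell\,r^{p-1}\varepsilon_j^{1-1/u}.$$
Let $G=\{x:\|\varphi_j(x)\|_{\mathcal H}^2\le D_j/4\text{ for all }j\}$.

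**Lemma 3.1.** *For a suitable constant $C_0$ the following hold.*

*(a) $P_X(G^c)\le r$.*

*(b) $\int\langle z,\varphi_j\rangle^2dP_X\le\varepsilon_j\|z\|_{\mathcal H}^2$ for all $z\in\mathcal H$.*

*(c) If $f,f'\in\mathcal F$ and $\|f-f'\|^2\le4\varepsilon_{j_0}$, then*
$$f-f'=\sum_{j=j_0}^L\langle z_j,\varphi_j\rangle+e,\qquad \|z_j\|_{\mathcal H}\lesssim1,\quad\|e\|^2\lesssim cr .$$

### 3.3 An estimator that uses neither model

By (3.1) there is a set $\mathcal F_r\subset\mathcal F$ with $\log|\mathcal F_r|\lesssim mr$ that approximates every member of $\mathcal F$ to squared error $r$. Let $K$ be a large constant. Using only the $X_i$ and $M_i$, choose $S\subset\{i:M_i=1,\ X_i\in G\}$ such that
$$\sum_{i\in S}(f-f')^2(X_i)\ge\frac m2\|f-f'\|^2-Kmr\qquad(f,f'\in\mathcal F_r),\tag{3.2}$$
$$\Big\|\sum_{i\in S}\varphi_j(X_i)\otimes\varphi_j(X_i)\Big\|_{\rm op}\le K\ell^3mr\qquad(0\le j\le L).\tag{3.3}$$
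Let $\hat f_0$ be the least-squares fit in $\mathcal F_r$ to the cases in $S$. If there is no such set, put $\hat f_0=0$.

### 3.4 A doubly-robust estimator

The estimator chooses between $\hat f_W$ and a projection of $\hat\mu$. Take $r\ge\delta_2$. For simpler notation we use two independent samples, each of size $n$.

Compute $\hat f_W$ from the first sample. Choose $\mu\in\mathcal F$ with $\|\mu-\hat\mu\|^2\le\delta_2$, and set
$$g=(\hat f_W-\mu)1_G,\qquad s=m\|g\|^2,\qquad\tau=mrs .$$
If there is no such $\mu$, or if $\|g\|^2<K'\ell^4r$, report $\hat f_W$. The constant $K'$ is chosen large after $K$.

Otherwise we run a test on the second sample. If $\delta_2\le cr$, let $\mathcal J=\emptyset$. If not, let $\mathcal J=\{j_0,\dots,L\}$, where $j_0$ is the last index with $\varepsilon_{j_0}\ge\delta_2$. Call $j\in\mathcal J$ *fine* if $\delta_1\varepsilon_j\le2c^2r^2$, and *coarse* otherwise. Put $v_{ij}=\tilde M_ig(X_i)\varphi_j(X_i)$, so that $\|v_{ij}\|_{\mathcal H}^2\le D_j$. For $S\subset[n]=\{1,\dots,n\}$ define
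$$U_j(S)=\sum_{i,i'\in S,\ i\ne i'}\Big\{\langle v_{ij},v_{i'j}\rangle+\frac{\langle v_{ij},v_{i'j}\rangle^2}{2D_j}\Big\}.$$
The test *accepts* if some $S$ with $n-|S|\le Kn\delta_1$ satisfies
$$\sum_{i\in S}\tilde M_ig(X_i)\{Y_i-\mu(X_i)\}\ge\frac s{16},\qquad\sum_{i\in S}\tilde M_ig(X_i)^2\le Ks,\tag{3.4}$$
$$U_j(S)\le K\ell^2\tau\ \text{ for coarse }j,\qquad U_j([n])\le K\ell^2\tau\ \text{ for fine }j.\tag{3.5}$$
Report $\hat f_W$ if the test accepts, and $\mu$ otherwise. Call the resulting estimator $\hat f_{DR}$.

Condition (3.4) says that the retained responses favor $\hat f_W$. Condition (3.5) says that the retained covariates are not unusually clustered. The next lemma shows that both are unlikely to hold when $\mu$ is accurate.

**Lemma 3.2.** *Let $v_1,\dots,v_N$, $N\ge2$, be i.i.d. in a separable Hilbert space, with $\|v_i\|^2\le D$. For every fixed $z$ with $\|z\|\le1$ and all $t,y\ge0$,*
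$$P\Big(\sum_i\langle z,v_i\rangle\ge t,\ \ \sum_{i\ne i'}\Big\{\langle v_i,v_{i'}\rangle+\frac{\langle v_i,v_{i'}\rangle^2}{2D}\Big\}\le y\Big)\le\exp\Big(-\frac{t^2/2-y}{4D}\Big).$$

The lemma makes no assumption on the mean or the covariance of the vectors.

## 4 Theoretical results

### 4.1 Rates

Suppose that $\gamma<p$, so that $\gamma<u<1$. Remark 4.1 covers the other case. Define
$$\rho_1=(cn^u)^{-\frac1{1+u-\gamma}},\qquad\rho_2=(c^{1+u}n^{2u})^{-\frac1{1+2u-\gamma}},\qquad\rho_3=\Big(\frac{\delta_1}{c^2n^u}\Big)^{\frac1{2+u-\gamma}},$$
$$\Delta=\min\Big\{\frac{\delta_2}c,\ \rho_2\Big\}+\min\Big\{\frac{\sqrt{\delta_1\delta_2}}c,\ \rho_3\Big\}.$$

### 4.2 Theoretical results for the estimators

**Theorem 4.1.** *Let Condition 2.1 hold and let $\gamma<p$. For every specification:*

*(a) $E\|\hat f_W-f^*\|^2\lesssim\rho_0+\delta_1/c$ for all $P\in\mathcal P_1$.*

*(b) If $r=\rho_0+\rho_1\le1$, then $\|\hat f_0-f^*\|^2\lesssim\ell^5r$ with probability at least $3/4$, for all $P\in\mathcal P$.*

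*(c) If $r=\rho_0+\delta_1/c+\delta_2+\Delta\le1$, then $\|\hat f_{DR}-f^*\|^2\lesssim\ell^4r$ with probability at least $3/4$, for all $P\in\mathcal P_1\cup\mathcal P_2$.*

**Remark 4.1.** If $\gamma\ge p$, part (b) holds with $r=\rho_0$, as its proof shows. The rate for a known propensity score is then attained, up to logarithmic factors, without either working model.

### 4.3 Minimax rates

By the *Sobolev kernel* we mean the kernel of $H^{1/(2p)}(\mathbb R)$, restricted to $[0,1]$ and normalized. It is universal and satisfies Condition 2.1 (Birman and Solomyak, 1967).

**Theorem 4.2.** *Let $\gamma<p$. For the Sobolev kernel, uniformly in $n$, $c$ and $\delta_1,\delta_2\ge0$, and with right-hand sides truncated at $1$,*
$$\mathcal R_1\approx\rho_0+\min\{\rho_1,\ \delta_1/c\},\qquad\mathcal R_2\approx\min\{\delta_2,\ \rho_0+\rho_1\},$$
$$\boxed{\ \mathcal R_{DR}\approx\rho_0+\min\{\rho_1,\ \delta_1/c+\delta_2+\Delta\}.\ }$$
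*The upper bounds hold for every kernel satisfying Condition 2.1. For the Sobolev kernel we also have, without logarithmic factors,*
$$\mathcal R_{DR}\gtrsim\rho_0+\min\{1,\ \delta_2/c,\ \rho_2\}.\tag{4.1}$$

Thus the price of double robustness is $\min\{\rho_1,\Delta\}$. The first term of $\Delta$ is present even when $\delta_1=0$. A wrong missing mechanism can overrepresent the errors of $\hat\mu$ by a factor $1/c$, and $\rho_2$ is the largest error that it can conceal in this way. The second term arises because an approximately correct mechanism can produce some clustering of its own.

If $\delta_1,\delta_2\le c\rho_0$, the rate is $(cn)^{-\gamma/(\gamma+p)}$. This range includes root-$n$ accuracy. For less accurate models the next result identifies when a price can appear.

**Corollary 4.1.** *For the Sobolev kernel with $\gamma<p$, let $c=n^{-d}$ with $0<d<1$, and put*
$$d^*=\frac{p\gamma^2}{p^2-\gamma^2+p\gamma^2}.$$
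*If $d\le d^*$, then $\mathcal R_{DR}\approx\mathcal R_1+\mathcal R_2$ for all $\delta_1,\delta_2$. If $d>d^*$, there are $\epsilon>0$ and sequences $\delta_1,\delta_2$ such that $\mathcal R_{DR}\ge n^\epsilon(\mathcal R_1+\mathcal R_2)$ for all large $n$.*

## 5 An example

Take $p=1/2$, so that the Sobolev kernel is $k(x,x')=e^{-|x-x'|}$. With $\gamma=1/8$ we have $u=1/4$ and $d^*=1/31$. A price can therefore appear even when $c$ decreases very slowly.

Now let $c=\delta_2=n^{-2/5}$ and $\delta_1=0$. Then $\rho_0=n^{-3/25}$ and $\rho_2=\delta_2/c=1$. Theorem 4.1(a), the estimator $\hat\mu$ and (4.1) give
$$\mathcal R_1\lesssim n^{-3/25},\qquad\mathcal R_2\le n^{-2/5},\qquad\mathcal R_{DR}\gtrsim1 .$$
The two upper bounds do not use $P_X$, so the separation holds whether or not $P_X$ is known. It does not contradict the consistency theorem of Liu and Goldberg, which concerns a fixed law and a root-$n$ working model.

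## 6 Conclusion and discussion

Knowing that one of two working models is accurate can be worth much less than knowing which one. We quantified the difference and showed that it requires both a rough regression function and a shrinking positivity constant.

The estimators $\hat f_0$ and $\hat f_{DR}$ use $P_X$, which is available in a survey with a complete frame but not in general. They also use the parameters of the class and involve exhaustive searches. We do not know whether the same rate is attainable with unknown $P_X$, or in polynomial time. The lower bounds apply in both settings. They use a least favorable covariate distribution, and the exact logarithmic factors remain open.

## Appendix A. Proofs of theoretical results

### A.1 Proof of Lemma 3.1

(a) For a set $V$ of positive probability, let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $T_V=\int_Vk_x\otimes k_x\,dP_X$. In the $L^2$ norm on $V$, the set $B_{\mathcal H}$ contains an $i$-dimensional ball of radius $\sqrt{s_i}$. Covering this ball at half its radius takes at least $2^i$ balls. A uniform $\varepsilon$-cover is an $\varepsilon P_X(V)^{1/2}$-cover in this norm. Hence Condition 2.1 gives $s_i\lesssim P_X(V)i^{-1/p}$.

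Since $T\succeq T_V$ and $p<1$,
$$\int_V\langle k_x,(T+t)^{-1}k_x\rangle\,dP_X\le\sum_i\frac{s_i}{s_i+t}\lesssim\Big(\frac{P_X(V)}t\Big)^p .$$
Take $t=\varepsilon_j^{1/\gamma}$ and $V=\{\|\varphi_j\|_{\mathcal H}^2>D_j/4\}$. We obtain $P_X(V)^{1-p}\lesssim r^{1-p}/(C_0\ell)$. As $L\lesssim\ell$, a large $C_0$ gives $P_X(V)\le r/(L+1)$. Now sum over $j$.

(b) The integral equals $\varepsilon_j\langle z,T(T+\varepsilon_j^{1/\gamma})^{-1}z\rangle\le\varepsilon_j\|z\|_{\mathcal H}^2$.

(c) Put $t_j=\varepsilon_j^{1/\gamma}$. Since $A(f-f',t)\le4bt^\gamma$, there are $h_j\in\mathcal H$ with
$$t_j\|h_j\|_{\mathcal H}^2+\|h_j-(f-f')\|^2\le4b\varepsilon_j .$$
Let $e_{j_0}=h_{j_0}$, and let $e_j=h_j-h_{j-1}$ for $j>j_0$. Then $\|e_j\|^2+t_j\|e_j\|_{\mathcal H}^2\lesssim\varepsilon_j$. Take $z_j=\varepsilon_j^{-1/2}(T+t_j)^{1/2}e_j$ and $e=f-f'-h_L$, and use $\varepsilon_L\le cr$. ∎

### A.2 Proof of Lemma 3.2

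Suppose that the event has probability $\alpha>0$, and let $Q$ be the conditional law of the sample given the event. This law is exchangeable. The first step is the conditioning argument familiar from correlation rounding (Raghavendra and Tan, 2012).

Let $H_i$ be the Kullback–Leibler divergence of the $Q$-law of $(v_1,\dots,v_i)$ from its original law. Then $H_0=0$ and $H_N=\log(1/\alpha)$. The chain rule and exchangeability give
$$H_{i+2}-2H_{i+1}+H_i=I_i\equiv I_Q(v_{i+1};v_{i+2}\mid v_1,\dots,v_i),$$
where $I_Q$ is conditional mutual information. Consequently
$$\log(1/\alpha)=NH_1+\sum_{i=0}^{N-2}(N-1-i)I_i\ge\frac{N(N-1)}2\min_iI_i .\tag{A.1}$$

Fix $i$. Let $Q'$ draw $v_1,\dots,v_i$ from $Q$, and then draw $v_{i+1},v_{i+2}$ independently from their common conditional law. Thus $I_i$ is the divergence of the $Q$-law of $(v_1,\dots,v_{i+2})$ from $Q'$.

Put $\zeta=\langle v_{i+1},v_{i+2}\rangle/(2D)\in[-\frac12,\frac12]$. The variational formula for the divergence and the bound $\log(1-\zeta)\ge-\zeta-\zeta^2$ yield
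$$I_i\ge E_Q\log(1-\zeta)-\log E_{Q'}(1-\zeta)\ge E_{Q'}\zeta-E_Q(\zeta+\zeta^2).$$
By Jensen's inequality and the first constraint in the event,
$$2D\,E_{Q'}\zeta=E_Q\|E_Q(v_{i+1}\mid v_1,\dots,v_i)\|^2\ge\|E_Qv_1\|^2\ge t^2/N^2 .$$
By the second constraint, $2D\,E_Q(\zeta+\zeta^2)\le y/\{N(N-1)\}$. Substitute these bounds in (A.1) and use $(N-1)/N\ge1/2$. ∎

### A.3 Proof of Theorem 4.1(a)

Let $w=\pi/\hat\pi$, so that $P(\tilde M=1\mid X)=cw(X)\le1$. Put $Z=\{w\notin[1/4,4]\}$. On $Z$ we have $(\sqrt\pi-\sqrt{\hat\pi})^2\ge c\max(1,w)/4$. Therefore, under $\mathcal P_1$,
$$\int_Z\max(1,w)\,dP_X\le4\delta_1/c .\tag{A.2}$$

For $f\in\mathcal N_{\rho_0}$, the variable $\tilde M\{(Y-f(X))^2-(Y-f^*(X))^2\}$ is bounded by $4$ in absolute value. Its mean is $c\int w(f-f^*)^2dP_X$, and its second moment is at most $16$ times its mean. Bernstein's inequality and a union bound give
$$E\int w(\hat f_W-f^*)^2dP_X\le3\min_{f\in\mathcal N_{\rho_0}}\int w(f-f^*)^2dP_X+\frac{C\log(2|\mathcal N_{\rho_0}|)}m .$$
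Off $Z$, the weighted and unweighted integrals agree within a factor $4$. On $Z$, both are $O(\delta_1/c)$ by (A.2). The claim follows from (3.1). ∎

### A.4 Proof of Theorem 4.1(b)

Since $\varepsilon_j\ge cr/2$ and $u<1$,
$$D_j\lesssim\ell r^{p-1}(cr)^{1-1/u}=\ell\,mr\,(\rho_1/r)^{(1+u-\gamma)/u}\le\ell\,mr .$$
If instead $u\ge1$ and $r=\rho_0$, then $D_j\le D_0\lesssim\ell r^{-1/u}\le\ell mr$. The rest of the proof thus also establishes Remark 4.1.

*Existence of $S$.* Retain each complete case with probability $c/\pi(X_i)$, and let $S_0$ consist of the retained cases with $X_i\in G$. We show that $S_0$ satisfies (3.2) and (3.3) with probability at least $0.9$.

A sum $W$ of independent variables in $[0,4]$ satisfies $Ee^{-W/4}\le e^{-EW/8}$. Hence $P(W\le EW/2-y)\le e^{-y/4}$. For the sum in (3.2), $EW\ge m(\|f-f'\|^2-4r)$. A union bound over pairs proves (3.2) for large $K$.

For (3.3) we use the inequality of Rudelson (1999). For fixed vectors $x_1,\dots,x_n$ and independent random signs $\xi_i$, it states that
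$$E\Big\|\sum_i\xi_i\,x_i\otimes x_i\Big\|_{\rm op}\le C\sqrt\ell\,\max_i\|x_i\|\,\Big\|\sum_ix_i\otimes x_i\Big\|_{\rm op}^{1/2}.$$
By symmetrization and Lemma 3.1(b), the expectation $y$ of the norm in (3.3) satisfies $y\le m\varepsilon_j+C\sqrt{\ell D_jy}$. Thus $y\lesssim\ell^2mr$. Markov's inequality and a union bound over $j$ prove (3.3).

*Error of the fit.* Choose $f'\in\mathcal F_r$ with $\|f'-f^*\|^2\le r$, and write $|f|_S^2=\sum_{i\in S}f(X_i)^2$. Decompose $f^*-f'$ by Lemma 3.1(c) with $j_0=0$. The remainder satisfies $E\sum_{i\le n}e(X_i)^2\lesssim mr$. Together with (3.3), this gives $|f^*-f'|_S^2\lesssim\ell^5mr$ with probability $0.99$.

The set $S$ does not depend on the responses. The least-squares inequality and Hoeffding's inequality therefore give, with probability $0.99$,
$$|\hat f_0-f'|_S\le2|f^*-f'|_S+C\sqrt{\log(2|\mathcal F_r|)} .$$
Now apply (3.2) to $\hat f_0$ and $f'$. ∎

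### A.5 Proof of Theorem 4.1(c)

If $\mathcal J\ne\emptyset$, then $r<\delta_2/c$. As $r\ge\Delta$, this forces $r\ge\rho_2$. Hence
$$D_j\lesssim\ell r^{p-1}(cr)^{1-1/u}=\ell(mr)^2(\rho_2/r)^{(1+2u-\gamma)/u}\le\ell(mr)^2\qquad(j\in\mathcal J).\tag{A.3}$$
If $j$ is coarse, then $2c^2r^2<\delta_1\varepsilon_j\le2\delta_1\delta_2$. This forces $r\ge\rho_3$, and so
$$n\delta_1D_j\lesssim\ell n\delta_1r^{p-1}\Big(\frac{c^2r^2}{\delta_1}\Big)^{1-1/u}=\ell(mr)^2(\rho_3/r)^{(2+u-\gamma)/u}\le\ell(mr)^2 .\tag{A.4}$$

Condition on the first sample. Whenever the test is run,
$$s\ge K'\ell^4,\qquad(mr)^2\le\tau\le\frac{s^2}{K'\ell^4}.\tag{A.5}$$
In that case $n\delta_1\le mr\le n/K'$ as well. Thus every admissible $S$ has $|S|\ge n/2\ge2$ once $K'\ge2K$.

**Case 1: $P\in\mathcal P_1$.** By part (a), $\|\hat f_W-f^*\|^2\lesssim r$ with probability $0.99$. On this event we show that the test, if run, accepts with probability at least $0.9$.

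Let $S$ omit exactly the cases with $\tilde M_i=1$ and $X_i\in Z$. By (A.2), $E(n-|S|)\le4n\delta_1$. The second sum in (3.4) has mean at most $4s$. The first has variance at most $16s$ and mean
$$m\int_{Z^c}wg(f^*-\mu)\,dP_X\ge m\Big\{\frac{\|g\|^2-16r}4-4\|g\|\,\|\hat f_W-f^*\|\Big\}\ge\frac s8$$
for large $K'$. Markov's and Chebyshev's inequalities give the size constraint and (3.4) with probability $0.95$.

For (3.5), let $\chi=1$ if $j$ is fine and $\chi=1_{Z^c}$ if $j$ is coarse. The relevant statistic is computed from the $n$ i.i.d. vectors $v_i=\chi(X_i)v_{ij}$. By (A.2) and $w\le1/c$, we have $\int_Zw^2g^2dP_X\le16\delta_1/c^2$. The definition of a fine level then shows that, in both cases,
$$m^2\varepsilon_j\int\chi w^2g^2\,dP_X\le16\tau+32(mr)^2\lesssim\tau .$$

Write $\bar v=Ev_1$ and $\Gamma=E\,v_1\otimes v_1$. The Cauchy–Schwarz inequality and Lemma 3.1(b) give $n^2\|\bar v\|_{\mathcal H}^2\lesssim\tau$. With $F=\chi wg^2$, the inequality $F(x)F(x')\le\{F(x)^2+F(x')^2\}/2$ gives
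$$n^2\|\Gamma\|_{\rm HS}^2=m^2\iint F(x)F(x')\langle\varphi_j(x),\varphi_j(x')\rangle^2dP_X\,dP_X\le m^2\varepsilon_j\frac{D_j}4\int F^2dP_X\lesssim D_j\tau .$$
Hence the quadratic part of the statistic has mean $O(\tau)$. The remaining part, $\sum_{i\ne i'}\langle v_i,v_{i'}\rangle$, has mean $O(\tau)$ and variance at most
$$2n^2\|\Gamma\|_{\rm HS}^2+4n^3\langle\bar v,\Gamma\bar v\rangle\lesssim D_j\tau+\tau\sqrt{D_j\tau}\lesssim\ell\tau^2,$$
by (A.3) and (A.5). Thus $E|U_j|\lesssim\sqrt\ell\,\tau$. Markov's inequality and a union bound give (3.5) with probability $0.95$, for a constant $K$ that does not depend on $K'$.

**Case 2: $P\in\mathcal P_2$.** Now $\mu$ exists and $\|\mu-f^*\|^2\le4\delta_2$. If the test is not run, then $\|\hat f_W-\mu\|^2\le K'\ell^4r+4r$, which suffices. Otherwise we show that the test rejects with probability at least $0.9$. Below, constants may depend on $K$ but not on $K'$.

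By Lemma 3.1(c),
$$Y_i-\mu(X_i)=\{Y_i-f^*(X_i)\}+e(X_i)+\sum_{j\in\mathcal J}\langle z_j,\varphi_j(X_i)\rangle,$$
where $\|z_j\|_{\mathcal H}\lesssim1$ and $\|e\|^2\lesssim cr$. When $\mathcal J$ is empty, take $e=f^*-\mu$.

There are at most $\exp(C\ell n\delta_1)$ admissible sets $S$. Each of the following four statements holds with probability $0.98$, simultaneously for all admissible $S$ that satisfy (3.4) and (3.5).

1. *Noise.* Condition on the $X_i$ and $\tilde M_i$. Hoeffding's inequality, the second part of (3.4) and a union bound give
$$\sum_{i\in S}\tilde M_ig(X_i)\{Y_i-f^*(X_i)\}\lesssim\sqrt{s(1+\ell n\delta_1)}\lesssim\sqrt{\ell\tau}.$$

2. *Remainder.* Markov's inequality gives $\sum_{i\le n}e(X_i)^2\lesssim mr$. Hence $\sum_{i\in S}\tilde M_ig(X_i)e(X_i)\lesssim\sqrt\tau$.

3. *Coarse levels.* Apply Lemma 3.2 to each fixed $S$, with $y=K\ell^2\tau$ and $t^2=C\ell^2\tau$. By (A.3)–(A.5), $D_j\ell(1+n\delta_1)\lesssim\ell^2\tau$. A large $C$ therefore permits a union bound over $S$ and $j$. We obtain $\sum_{i\in S}\langle z_j,v_{ij}\rangle\lesssim\ell\sqrt\tau$ for every coarse $j$.

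4. *Fine levels.* Lemma 3.2 applied to the whole sample, together with (A.3), gives $\sum_{i\le n}\langle z_j,v_{ij}\rangle\lesssim\ell\sqrt\tau$ for every fine $j$. Lemma 3.1(b) and Markov's inequality give $\sum_{i\le n}\langle z_j,v_{ij}\rangle^2\lesssim\ell n\varepsilon_j$ for all $j$. Since $j$ is fine,
$$\sum_{i\notin S}|\langle z_j,v_{ij}\rangle|\lesssim\sqrt{n\delta_1\cdot\ell n\varepsilon_j}\lesssim\sqrt\ell\,mr\le\sqrt{\ell\tau}.$$
So the sum over $S$ is again at most $C\ell\sqrt\tau$.

Adding these bounds shows that the first sum in (3.4) is at most $C\ell^2\sqrt\tau\le Cs/\sqrt{K'}$. For large $K'$ this is less than $s/16$. Hence no admissible $S$ satisfies (3.4) and (3.5), and the estimator reports $\mu$. ∎

### A.6 Proof of Theorem 4.2

**Upper bounds.** Split the data into $O(\ell)$ blocks and apply part (b) or (c) of Theorem 4.1 to each block. This changes the rates by logarithmic factors only. If a block has fewer than $1/c$ observations, then $\rho_0\gtrsim1/\ell$ and the zero estimator suffices.

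With probability at least $1-1/n$, more than half of the fits lie within the guaranteed distance $R$ of $f^*$. Select a fit that lies within $2R$ of more than half of the fits. It lies within $3R$ of $f^*$. Since the loss is bounded and $1/n\le\rho_0$, this gives bounds in expectation. For each class, use whichever of these estimators, $\hat f_W$, $\hat\mu$ and $0$ has the best guarantee on that class.

**Step 1: the design for the lower bounds.** Divide $[0,1/2]$ into $J$ equal intervals, and call their middle halves *cells*. Let $P_X$ put mass $\theta/J$ uniformly on each cell, and mass $1-\theta$ uniformly on $[3/4,1]$.

Let $\psi_1,\dots,\psi_J$ be translates of a rescaled smooth bump. Each equals $1$ on its cell and is supported in its interval. Let $\psi_0$ be a fixed smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,1]$. All these functions take values in $[0,1]$.

Consider $f=h(a_0\psi_0+\sum_{l\ge1}a_l\psi_l)$ with $|f|\le h$. Suppose that $a_0\in\{0,1\}$, that $|a_l|\le2$, and that at most $\beta J$ of $a_1,\dots,a_J$ are nonzero. Then
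$$\Big\|\sum_{l\ge1}a_l\psi_l\Big\|^2\le4\beta\theta,\qquad\Big\|\sum_{l\ge1}a_l\psi_l\Big\|_{\mathcal H}^2\lesssim\beta J^{1/p}.$$
The second bound follows from disjoint supports for integer Sobolev orders, and by interpolation for the other orders. Approximating $f$ either by $ha_0\psi_0$ or by itself gives, for $\lambda\le1$,
$$A(f,\lambda)\lesssim h^2\{\lambda+\beta\min(\theta,\lambda J^{1/p})\}\le h^2\lambda^\gamma(1+\beta\theta^{1-\gamma}J^u).\tag{A.6}$$
For $\lambda>1$ we have $A(f,\lambda)\le h^2$.

**Step 2: the classical term.** Let $r\le\rho_0$. Take $\theta=1$, $J=\lceil m^{1/(1+u)}\rceil$, $\pi=\hat\pi=c$ and $\hat\mu=0$. Let $Y\in\{-1,1\}$ have mean $h\sum_l\pm\psi_l$, where $h^2$ is a small multiple of $r$.

These functions lie in $\mathcal F$ by (A.6). Changing one sign gives a Kullback–Leibler divergence $O(mh^2/J)=O(1)$ between the sample laws. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim r$. Thus
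$$\mathcal R_{DR}\ge\mathcal R_1\gtrsim\rho_0,\qquad\mathcal R_2\gtrsim\min(\delta_2,\rho_0).$$
In the remaining steps we may therefore assume that the desired lower bound exceeds $\rho_0\ge1/m$.

**Step 3: hidden cells.** Let $h\le1/10$ be a small constant, and take $\hat\pi=2c$ and $\hat\mu=h\psi_0$. Off the cells, put $\pi=2c$ and $Y=0$.

Give each cell a label $x\in[0,1/2]$. On that cell put $\pi=c+x$, and let $Y=h$ with probability $c/(c+x)$ and $Y=-h$ otherwise. The three observable outcomes on the cell have probabilities
$$P(M=1,Y=h)=c,\qquad P(M=1,Y=-h)=x,\qquad P(M=0)=1-c-x .$$
Call this law $Q_x$. It is affine in $x$. The label $c$ gives $\pi=\hat\pi$ and $f^*=0$, while the label $0$ gives $f^*=\hat\mu=h$.

Draw the labels independently from one of two priors, $\Lambda_0$ or $\Lambda_1$. A label is *exceptional* if it differs from $c$ under $\Lambda_0$, or from $0$ under $\Lambda_1$. Let $\beta_0,\beta_1$ be the respective probabilities of an exceptional label. With probability at least $0.9$, a draw from $\Lambda_i$ has at most $10\beta_iJ$ exceptional cells. Call such a draw *regular*. Regular draws satisfy
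$$\begin{aligned}\Lambda_0:&\quad Err_1\le10\beta_0\theta,&&Err_2\le\theta,\\ \Lambda_1:&\quad Err_1\le(c+10\beta_1)\theta,&&Err_2\le\beta_1\theta/2 .\end{aligned}\tag{A.7}$$

Suppose that the two mixture laws of the sample are within total variation distance $1/2$, and that $\beta=\max(\beta_0,\beta_1)$ satisfies
$$\beta\le1/100,\qquad\beta\theta^{1-\gamma}J^u\le4 .\tag{A.8}$$
By (A.6), regular draws then belong to $\mathcal P$. The average of $f^*$ over the cells is at most $0.1h$ for regular draws from $\Lambda_0$, and at least $0.8h$ for regular draws from $\Lambda_1$.

Compare the corresponding average of an estimator with $0.45h$. The two error probabilities of this test sum to at least $1/2$. Under one of the priors, the test therefore errs on a regular draw with probability at least $0.15$. On that event the excess risk is at least $(0.35h)^2\theta$. Hence every class that contains all regular draws has minimax risk $\gtrsim\theta$.

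**Step 4: proof of (4.1).** If $c>1/200$, then $\rho_2\lesssim\rho_0$ and Step 2 suffices. Otherwise let
$$\theta=\min(1,\ \delta_2/c,\ \rho_2),\qquad J=\lceil cn^2\theta^2\rceil\le2cn^2\theta^2 .$$
Let $\Lambda_0$ be the point mass at $c$. Let $\Lambda_1$ give mass $2c$ to $1/2$ and the rest to $0$. It has mean $c$ and variance at most $c/2$.

Condition on the covariates, and consider a cell containing $N$ of them. The second derivative of $x\mapsto Q_x^{\otimes N}$ has $\ell_1$ norm at most $4N(N-1)$. By Taylor's formula, the two laws for this cell are within total variation distance $N(N-1)c/2$. Summing over cells and averaging over the covariates bounds the total distance by $cn^2\theta^2/(2J)\le1/2$.

Here $\beta_0=0$ and $\beta_1=2c$, and
$$\beta_1\theta^{1-\gamma}J^u\le4(\theta/\rho_2)^{1+2u-\gamma}\le4 .$$
So (A.8) holds. By (A.7), regular draws from $\Lambda_0$ lie in $\mathcal P_1$ and those from $\Lambda_1$ lie in $\mathcal P_2$. This proves (4.1).

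**Step 5: moment matching.** Let $q=\lceil\log_2n\rceil+1$ and $\kappa=400q^4$. If $c>1/\kappa$, then $\rho_1\le\kappa\rho_0$ and Step 2 completes the proof. Assume that $c\le1/\kappa$.

Given $r\in[\rho_0,1]$ and $\eta\in[\kappa c/2,1/2]$, set $\theta=r/\kappa$ and $J=\lceil n\theta\rceil\le2n\theta$. Let $\Lambda$ give mass $c/\eta$ to $\eta$ and the rest to $0$. It has mean $c$ and variance at most $c\eta$.

For a polynomial $F$ of degree at most $q$ on $[0,1/2]$, Markov's polynomial inequality states that $\|F'\|_\infty\le4q^2\|F\|_\infty$. Applying it twice and using Taylor's formula,
$$\Big|\int F\,d\Lambda-F(c)\Big|\le8c\eta q^4\|F\|_\infty .$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,1/2]$ of norm at most $8c\eta q^4$. Taking $F=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass.

Obtain $\Lambda_0$ by adding $\sigma_+$ to the point mass at $c$, obtain $\Lambda_1$ by adding $\sigma_-$ to $\Lambda$, and normalize both. These priors have the same first $q$ moments, and
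$$\beta_0\le4c\eta q^4,\qquad\beta\le2cq^4/\eta\le1/100 .$$

If no cell contains more than $q$ covariates, the two conditional laws of the data are identical, because $Q_x$ is affine in $x$. The complementary event has probability at most $n\theta/(q+1)!\le1/2$. Moreover, (A.8) holds provided that
$$(c/\eta)\,n^ur^{1+u-\gamma}\le2 .\tag{A.9}$$
In that case Step 3 gives the lower bound $r/\kappa$, up to a constant. We use this three times.

1. Take $\eta=1/2$ and $r=\min(1,\rho_1,\delta_1/c)$. Then (A.9) holds, and all regular draws have $Err_1\le41cq^4\theta\le\delta_1$. Hence $\mathcal R_1\gtrsim r/\kappa$.

2. Take $\eta=1/2$ and $r=\min(1,\rho_1,\delta_2)$. Then (A.9) holds, and all regular draws have $Err_2\le\delta_2$. Hence $\mathcal R_2\gtrsim r/\kappa$.

3. Take $r=\min(1,\rho_1,\rho_3,\sqrt{\delta_1\delta_2}/c)$ and $\eta=\delta_1/(cr)$. If $\eta>1/2$, then $r<2\delta_1/c$ and the first choice suffices. If $\eta<\kappa c/2$, then $r^2\le\delta_1\delta_2/c^2$ gives $r\le\kappa\delta_2$, and the second choice suffices. Otherwise, (A.9) follows from $r\le\rho_3$. By (A.7), regular draws from $\Lambda_0$ and $\Lambda_1$ satisfy, respectively,
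$$Err_1\le40c\eta q^4\theta\le\delta_1,\qquad Err_2\le\frac{cq^4\theta}\eta\le\frac{c^2r^2}{\delta_1}\le\delta_2 .$$
Hence $\mathcal R_{DR}\gtrsim r/\kappa$.

Together with Step 2, (4.1) and $\mathcal R_{DR}\ge\max(\mathcal R_1,\mathcal R_2)$, these bounds account for every term in the theorem. ∎

### A.7 Proof of Corollary 4.1

Comparing exponents shows that $\rho_1\le\rho_0$ exactly when $d\le u\gamma/(1-u^2+u\gamma)=d^*$. In that case both $\mathcal R_{DR}$ and $\mathcal R_1+\mathcal R_2$ are $\approx\rho_0$.

If $d>d^*$, choose $\epsilon\in(0,d/4]$ with $\rho_0n^{4\epsilon}\le\min(1,\rho_1)$. Put $\delta_1=c\rho_0$, $\delta_2=\rho_0$ and $r=\rho_0n^{2\epsilon}$. Then $\mathcal R_1+\mathcal R_2\lesssim\rho_0$. On the other hand,
$$\sqrt{\delta_1\delta_2}/c=\rho_0n^{d/2}\ge r,\qquad\rho_3^{2+u-\gamma}=\rho_0\,\rho_1^{1+u-\gamma}\ge r^{2+u-\gamma}.$$
Theorem 4.2 gives $\mathcal R_{DR}\gtrsim\ell^{-C}\rho_0n^{2\epsilon}$, which proves the claim. ∎
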